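# $O(\sqrt T)$ Regret and Logarithmic Constraint Violation for COCO with Wrong Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization (COCO), a learner acts in a $d$-dimensional convex set against adversarial convex costs and constraints. Sarkar and Sinha recently obtained $O(\sqrt{dT\log T})$ regret with $O(d\log^2T)$ violating rounds and cumulative constraint violation (CCV). Their policy deletes every action that fails a constraint, so a single wrong constraint can delete the best action. We ask what a wrong constraint has to cost. We let the benchmark break up to $k$ constraints, by a total amount of at most $B$, and give a deterministic policy with $O(\sqrt T)$ regret, independent of $d$, $k$ and $B$. The policy has $O((k+1)d\log T)$ violating rounds and $O((B+\sqrt d)\log T)$ CCV. The first bound is optimal up to a factor $\log(2d)$, and the second is optimal up to a constant when $d\gtrsim\log\log T$ or $B\ge\sqrt d$. Already for $k=B=0$, all three of the earlier bounds improve. The policy runs Hedge jointly over actions and learning rates, with weights that are log-concave on a cone. It replaces elimination by penalties under which correct constraints pay for the damage done by wrong ones.

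## 1 Introduction

Constrained Online Convex Optimization (COCO) models repeated decisions whose requirements become known only after each decision is made. On round $t\in[T]$, the learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. An adversary sees $x_t$ and answers with a cost $f_t$ and a constraint $g_t\le0$, where both functions are convex and $G$-Lipschitz.

The usual benchmark is the cheapest action that satisfies every constraint. For this benchmark, Sarkar and Sinha (2026b) showed that continuous Hedge with elimination has $\tilde O(\sqrt T)$ regret and only polylogarithmic violation.

Elimination treats each constraint as infallible. Take $\mathcal X=[0,1]$ and $f_t(x)=-x$, with $g_1(x)=x$ and $g_t=0$ afterwards. The first round confines the policy to $[0,1/T]$ for good. It then loses at least $T-2$ against the action $1$, which broke just one constraint. If constraints come from audits or user reports, some will be wrong. We therefore compete with the larger benchmark

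$$\mathcal X^\star_{k,B}=\Big\{u\in\mathcal X:\ \#\{t:g_t(u)>0\}\le k,\quad \sum_{t=1}^T(g_t(u))_+\le B\Big\}.\tag{1}$$

**Assumption 1 (Approximate Feasibility).** $\mathcal X^\star_{k,B}\neq\emptyset$.

The choice $k=B=0$ is standard COCO. Taking $B=\infty$ limits only the number of wrong constraints, and taking $k=T$ limits only their total size.

We show that a wrong constraint costs nothing in regret. It costs $O(d\log T)$ violating rounds, and each unit of $B$ costs $O(\log T)$ in CCV. Lower bounds show that the factor $\log T$ is necessary in both cases.

Two ideas drive the result. First, we make the learning rate $\eta$ a coordinate. A mixture of Hedge densities over $\eta$ is log-concave in the variables $(\eta,\eta u)$, so Grünbaum's inequality applies to the whole mixture. Progress on the action and progress on the learning rate then add, where previously they multiplied. Second, each violated constraint both penalizes its far side and rewards its near side. We choose the step sizes so that a constraint can hurt an action badly only if earlier constraints have rewarded that action by more.

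### 1.1 Related work

**Online optimization with constraints:** Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV using a multiplier that grows exponentially with the violation. Our scalar $Q_t$ below is a version of that multiplier. Sarkar and Sinha (2026a) and Sarkar and Chakrabartty (2026) used the geometry of nested feasible sets. The closest work is Sarkar and Sinha (2026b), from which we take the use of Grünbaum's inequality at the Hedge mean and the scaled comparator set. Table 1 compares the guarantees.

**Budgets and wrong feedback:** Sarkar, Mukhopadhyay and Sinha (2025) compete with a budget $B$ at violation $O(B\log T)+\tilde O(\sqrt T)$. A logarithmic price for budgets also appears in adversarial bandits with knapsacks (Immorlica et al., 2019). These results do not count violating rounds.

Without costs, our problem is a search with lies (Rivest et al., 1980). Paes Leme et al. (2022) handled corrupted search by log-concave reweighting in place of cuts. The small-loss bound of Sakaue (2026) gives CCV $O(B+\sqrt d)$ when there are no costs. Costs add a difficulty: they can concentrate the weights far from an action that later turns out to be the best.

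**Learning-rate mixtures and cones:** Priors on the learning rate, and the $\eta$-weighted mean, come from Squint and MetaGrad (Koolen and van Erven, 2015; van Erven and Koolen, 2016). Lifting a decision set to a cone is also established (Abernethy et al., 2011; Grand-Clément et al., 2026). Our matrix update is a space dilation in the style of Shor, related to the normalized rank-one updates of Cai et al. (2026).

| Reference | Regret | Violating rounds | CCV | Benchmark |
|---|---|---|---|---|
| Sinha and Vaze (2024) | $\sqrt T$ | – | $\sqrt T\log T$ | $k=B=0$ |
| Sarkar et al. (2025) | $\sqrt T$ | – | $B\log T+\tilde O(\sqrt T)$ | budget $B$ |
| Sarkar and Sinha (2026b) | $\sqrt{dT\log T}$ | $d\log^2T$ | $d\log^2T$ | $k=B=0$ |
| **This paper** | $\sqrt T$ | $d\log T$ | $\sqrt d\log T$ | $k=B=0$ |
| **This paper** | $\sqrt T$ | $(k+1)d\log T$ | $(B+\sqrt d)\log T$ | any $k,B$ |

*Table 1: Upper bounds for convex costs, up to absolute constants, with $G=D=1$.*

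## 2 Precursor: Continuous Hedge with Elimination

The policy of Sarkar and Sinha (2026b) plays the mean of a density proportional to $\exp(-\eta_t\sum_{\tau<t}f_\tau)$ on the surviving set. A violated mean removes a constant fraction of this density, and the policy then lowers $\eta_t$. Halving the rate takes order $d\log T$ violations, and the analysis allows for order $\log T$ halvings. This gives the bound $d\log^2T$.

There are two obvious ways to soften the elimination, and each meets an obstacle. Multiplying the weight of a halfspace by a constant destroys log-concavity, so the next violated mean may remove almost no mass. A convex penalty preserves log-concavity, but it must be steep when the density is concentrated. One wrong constraint can then give a distant comparator a penalty that is polynomial in $T$. We use convex penalties and overcome this second obstacle in Lemma 5.

### 2.1 Log-concavity, Grünbaum's inequality and a variance bound

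By Prékopa's theorem, a nonconstant linear function of a log-concave random vector has a log-concave density and a log-concave tail function. We need two further known results.

**Lemma 1** (Grünbaum; Lovász and Vempala, 2007, Lemma 5.12). *If a real random variable $L$ has a log-concave density and mean zero, then $\mathbb P(L>0)\ge1/e$.*

**Lemma 2** (Brascamp and Lieb, 1976; see also Bobkov and Ledoux, 2000). *Let $e^{-V}$ be a probability density on a bounded open convex set, where $V$ is $C^2$ with positive definite Hessian. Every linear function $W$ satisfies $\operatorname{Var}W\le\mathbb E[\nabla W^\top(\nabla^2V)^{-1}\nabla W]$.*

## 3 Problem formulation

### 3.1 Model and notation

The set $\mathcal X$ is compact and convex, and distances are Euclidean. The learner knows $G$, $D$, $T\ge4$, $k\in\{0,\dots,T\}$ and $B\in[0,\infty]$. With the tolerance $\delta=GD/T$ of Sarkar and Sinha (2026b), we measure

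$$\mathsf{Regret}_T=\sup_{u\in\mathcal X^\star_{k,B}}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad M_T=\#\{t:g_t(x_t)>\delta\},\qquad \mathsf{CCV}_T=\sum_{t=1}^T(g_t(x_t))_+.$$

The rounds counted by $M_T$ are the *violating rounds*. The learner is never told which constraints are wrong, and it is charged for all of them. Logarithms are natural, and $\|z\|_A=\sqrt{z^\top Az}$.

## 4 The Hedge Algorithm on a Cone

> **Preprocessing:** Pass to the affine hull, so that $\mathcal X$ has nonempty interior. Divide lengths by $D$, and divide $f_t$, $g_t$ and $B$ by $GD$. Thus $G=D=1$ and $\delta=1/T$.

**Weights.** Fix $u_0\in\mathcal X$. Let $\psi(u)=\frac12\|u-u_0\|^2\in[0,\frac12]$ and $\bar\eta=d/40$. For a convex score $S$, define a probability density on $(0,\bar\eta]\times\mathcal X$ by

$$p_S(\eta,u)=\frac{\eta^{3d+2}\,(1-\psi(u))^{d+1}\,e^{-\eta S(u)}}{Z(S)},\tag{2}$$

where $Z(S)$ is the integral of the numerator. On round $t$, expectations are under $p_{S_{t-1}}$, and the policy plays

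$$x_t=\mathbb E[\eta u]/m_t,\qquad m_t=\mathbb E\eta.\tag{3}$$

This point is interior to $\mathcal X$. Hence there are subgradients $\nabla_t\in\partial f_t(x_t)$ and $a_t\in\partial g_t(x_t)$, both of norm at most $1$. The score is $S_t=U_t+\sum_{\tau\le t}P_\tau$, where $U_t$ records the costs and the $P_\tau$ are penalties.

**Costs.** Take $\Psi_t=5\sqrt T\psi$ for all $t$, and let $H_t$ be its Hessian. Set

$$\sigma_t^2=\nabla_t^\top H_{t-1}^{-1}\nabla_t,\qquad U_t(u)=\Psi_t(u)+\sum_{\tau\le t}\big(\langle\nabla_\tau,u-x_\tau\rangle+12\sigma_\tau^2\big).\tag{4}$$

Section 7 uses other regularizers. Until the last step of Section 5.4, we use only that each $\Psi_t$ is quadratic, that $H_t\succeq I$, and that $0\le\Psi_0\le\dots\le\Psi_T\le2T$ on $\mathcal X$. These conditions give $\sigma_t\le1$ and $-T\le U_T\le15T$.

**Penalties.** The policy maintains a scalar $Q_t$, with $Q_0=1$, and a $(d+1)\times(d+1)$ matrix $A_t$. Choose $b_0,\dots,b_d\in\mathcal X$ spanning a simplex of largest volume. Let $Y$ have columns $(1,b_i)$, and put $A_0=(YY^\top)^{-1}/(d+1)$. For $u\in\mathcal X$, Cramer's rule puts each entry of $Y^{-1}(1,u)$ in $[-1,1]$, so $\|(1,u)\|_{A_0}\le1$.

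Call round $t$ *active* if $g_t(x_t)>\delta$ and $a_t\ne0$. On such a round, write $\ell_t(u)=\langle a_t,u-x_t\rangle$ as $\langle c_t,(1,u)\rangle$ with $c_t\in\mathbb R^{d+1}$, and define

$$v_t=\min\{g_t(x_t),1\},\qquad s_t=\mathbb E|\eta\,\ell_t(u)|,\qquad w_t=\|c_t\|_{A_{t-1}^{-1}}.$$

The two step sizes are

$$\lambda_t=\min\Big\{\frac1{100s_t},\ \frac1{6(k+1)w_t}\Big\},\qquad \mu_t=\min\Big\{\frac{\sqrt d}{150m_t},\ \frac{Q_{t-1}}{16B+1}\Big\}.\tag{5}$$

The first controls the number of violations, and the second controls their size. The updates are

$$P_t=(\lambda_t+\mu_t)\big(\ell_t+(\ell_t)_+\big)+\frac{\mu_tv_t}4,\qquad A_t=A_{t-1}+\frac{2\lambda_t}{w_t}c_tc_t^\top,\qquad Q_t=Q_{t-1}+\mu_tv_t.\tag{6}$$

**Algorithm 1: Conic Hedge with Penalties**

**Initialize** $S_0=\Psi_0$, $A_0$ and $Q_0$. **For** $t=1,\dots,T$:

1. Play $x_t$ from (3).
2. Observe $\nabla_t$ and update $U_t$ by (4).
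3. If the round is active, apply (5) and (6). Otherwise set $P_t=0$, $A_t=A_{t-1}$ and $Q_t=Q_{t-1}$.

> **Theorem 1.** *Let the costs and constraints be convex and $G$-Lipschitz, and let Assumption 1 hold. In the original units, Algorithm 1 satisfies*
> $$\mathsf{Regret}_T\le GD\big(5\sqrt T+290\log T\big),\qquad M_T=O\big((k+1)\,d\log T\big),\qquad \mathsf{CCV}_T=O\big((B+GD\sqrt d)\log T\big).$$
> *All implied constants are absolute.*

**Tightness of the bounds:** Regret of order $GD\sqrt T$ is unavoidable even without constraints. For the parameter ranges of Theorem 2, the bound on $M_T$ is optimal up to a constant if either $d$ or $k$ is bounded, and up to a factor $\log(2d)$ otherwise. The CCV bound is optimal up to a constant if $d\ge40\log\log T$ or $B\ge GD\sqrt d$.

**Observation: the costs cause the product $k\log T$.** With zero costs, a learner can start from uniform weights, play a centerpoint, and halve the weight of $\{\ell_t\ge0\}$ after each violation. Each such step removes at least a $1/(2d+2)$ fraction of the weight. Points of the set $C_u$ in Section 5.2 are halved at most $k$ times. This standard argument gives the additive bound $M_T=O(dk+d^2\log T)$, which Theorem 2 rules out once costs are present.

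## 5 Proof of Theorem 1

### 5.1 Two Geometric Results

Call $S$ *admissible* if it is a quadratic with Hessian $H\succeq I$ plus finitely many positive parts of affine functions. Every $S_t$ is admissible with $H=H_t$, and adding an affine function preserves admissibility and $H$. In this subsection, $S$ is admissible, expectations are under $p_S$, $m=\mathbb E\eta$ and $x=\mathbb E[\eta u]/m$.

**Lemma 3 (The mixture is log-concave and concentrated).** *The vector $z=(\eta,\eta u)$ has a log-concave density. For $a\in\mathbb R^d$, the variable $L=\eta\langle a,u-x\rangle$ is linear in $z$ and has mean zero. Moreover,*

$$\operatorname{Var}\eta\le\frac{m^2}d,\qquad \mathbb EL^2\le2\min\Big\{\frac{m^2\|a\|^2}{d},\ m\,a^\top H^{-1}a\Big\}.$$

*Proof.* The map $(\eta,u)\mapsto z$ has Jacobian $\eta^d$, and its image is a truncated convex cone. The density of $z$ is therefore proportional to $e^{-V}$, where

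$$V=-(d+1)\log\eta-(d+1)\log\big(\eta(1-\psi(u))\big)+\eta S(u).$$

The perspective $\eta h(u)$ of a convex function $h$ is convex in $z$, so $V$ is convex. The definition of $x$ gives $\mathbb EL=0$.

For the variance bounds we may assume that $S$ is smooth with $\nabla^2S\succeq H$. Indeed, each positive part is a uniform limit of smooth convex functions, and all the moments involved converge.

For a direction $(\zeta_0,\zeta)$, put $\alpha=\zeta_0/\eta$ and $\omega=(\zeta-\zeta_0u)/\eta$. Along this direction, $\eta h(u)$ has first derivative $\alpha\eta h+\eta\langle\nabla h,\omega\rangle$ and second derivative $\eta\,\omega^\top\nabla^2h\,\omega$. Since $0<1-\psi\le1$, it follows that

$$V''\ge(d+1)(\alpha^2+\|\omega\|^2)+\eta\,\omega^\top H\omega.$$

Let $W=\eta h(u)$, where $h$ is affine with gradient $a$. Then $W'=\alpha W+\eta\langle a,\omega\rangle$. Cauchy–Schwarz bounds $(W')^2/V''$ in every direction, and Lemma 2 yields

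$$\operatorname{Var}W\le\frac{\mathbb EW^2}{d+1}+\min\Big\{\frac{\|a\|^2\,\mathbb E\eta^2}{d+1},\ m\,a^\top H^{-1}a\Big\}.$$

Taking $h=1$ gives $\operatorname{Var}\eta\le m^2/d$, or equivalently $\mathbb E\eta^2/(d+1)\le m^2/d$. Taking $W=L$ and using $(d+1)/d\le2$ gives the other bound. ∎

**Lemma 4 (Three ways to reweight).**

1. *Let $L=\eta\langle a,u-x\rangle$ with $a\ne0$, and let $s=\mathbb E|L|$. If $0\le\theta s\le1/16$, then $\mathbb Ee^{-\theta(L+L_+)}\le e^{-\theta s/4}$.*
2. *If $0\le\theta m\le d$, then $\mathbb Ee^{-\theta\eta}\le e^{-\theta m/2}$.*
3. *If $\sigma^2=a^\top H^{-1}a\le1$ and $W=\eta(\langle a,u-x\rangle+12\sigma^2)$, then $\mathbb Ee^{-3W}\le1$.*

*Proof.* (1) The tail $F(y)=\mathbb P(L>y)$ is log-concave, and $F(0)\ge1/e$ by Lemma 1. Hence $F(y+y')\le eF(y)F(y')$ for $y,y'\ge0$. Let $I_j=\mathbb EL_+^j/j!$, so that $I_1=s/2$. For $j\ge1$,

$$I_{j+1}=\int_0^\infty\!\!\int_0^\infty\frac{y^{j-1}}{(j-1)!}F(y+y')\,dy\,dy'\le\frac{es}2\,I_j.$$

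The same bounds hold for $L_-=(-L)_+$. Put $q=e\theta s/2\le e/32$. We have $e^{-\theta(L+L_+)}=e^{\theta L_-}+e^{-2\theta L_+}-1$. Expand the first exponential as a series, and bound the second using $e^{-y}\le1-y+y^2/2$. This gives

$$\mathbb Ee^{-\theta(L+L_+)}\le1+\frac{\theta s}2\Big(\frac1{1-q}-2+4q\Big)\le1-\frac{\theta s}4.$$

(2) Let $m(\theta)$ be the mean of $\eta$ under $p_{S+\theta}$. By Lemma 3, $m'(\theta)=-\operatorname{Var}_\theta\eta\ge-m(\theta)^2/d$. Thus $1/m(\theta)\le1/m+\theta/d\le2/m$ in the stated range. The derivative of $\log\mathbb Ee^{-\theta\eta}$ is $-m(\theta)\le-m/2$, and integrating proves the claim.

(3) We may assume $\sigma>0$. Tilt $p_S$ by $e^{-\theta W}$, which adds an affine function to $S$, and mark tilted quantities with a subscript $\theta$. Let $\rho(\theta)=\mathbb E_\theta W/m_\theta$. Then $\rho(0)=12\sigma^2$, and $L_\theta:=W-\rho(\theta)\eta$ equals $\eta\langle a,u-x_\theta\rangle$. As long as $\rho\ge0$, Lemma 3 gives

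$$\rho'=-\frac{\operatorname{Var}_\theta L_\theta+\rho\operatorname{Cov}_\theta(L_\theta,\eta)}{m_\theta}\ge-2\sigma^2-\rho\,\sigma\sqrt{\frac{2m_\theta}d}\ge-2\sigma^2-\frac{\rho}{\sqrt{20}},$$

where the last step uses $m_\theta\le\bar\eta$. Up to the first zero of $\rho$, we therefore have $\rho(\theta)\ge\sigma^2(12e^{-\theta/\sqrt{20}}-2\theta)$. The right side is positive on $[0,3]$, so $\rho>0$ there. The derivative of $\log\mathbb Ee^{-\theta W}$ is $-\rho\,m_\theta<0$ on this interval, which proves the claim. ∎

### 5.2 A Potential Function for Bounding the Violations

Our potential is $Z_t=Z(S_t)$. Let $W_t=\eta(\langle\nabla_t,u-x_t\rangle+12\sigma_t^2)$. Since $\Psi_t\ge\Psi_{t-1}$, we have $Z_t/Z_{t-1}\le\mathbb Ee^{-W_t-\eta P_t}$. On an inactive round, this is at most $1$ by Lemma 4(3) and Jensen's inequality.

On an active round, put $L=\eta\,\ell_t(u)$. Lemma 3 gives $s_t\le m_t\sqrt{2/d}$. By (5),

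$$3(\lambda_t+\mu_t)s_t\le3\Big(\frac1{100}+\frac{\sqrt2}{150}\Big)<\frac1{16},\qquad \frac34\mu_tv_tm_t\le d.$$

Hölder's inequality and the three parts of Lemma 4 now give

$$\frac{Z_t}{Z_{t-1}}\le\Big(\mathbb Ee^{-3W_t}\cdot\mathbb Ee^{-3(\lambda_t+\mu_t)(L+L_+)}\cdot\mathbb Ee^{-3\mu_tv_t\eta/4}\Big)^{1/3}\le\exp\Big(-\frac{\lambda_ts_t}4-\frac{\mu_tv_tm_t}8\Big).\tag{7}$$

To bound the potential from below, fix $u\in\mathcal X^\star_{k,B}$ for the rest of Section 5. Define

$$C_u=u+\frac{\mathcal X-u}{2T}\subseteq\mathcal X,\qquad \varepsilon_t=(g_t(u))_+,\qquad r_t(y)=\|(1,y)\|_{A_t}.$$

**Lemma 5 (Correct constraints pay for wrong ones).** *Every $y\in C_u$ satisfies*

$$\sum_{t=1}^TP_t(y)\le\frac54-\frac{r_T(y)}2-\frac{Q_T}8.$$

*Proof.* All sums run over active rounds, and we omit the argument $y$. Convexity, the Lipschitz property and $v_t>\delta$ give

$$\ell_t\le g_t(y)-g_t(x_t)\le\varepsilon_t+\delta/2-v_t\le\varepsilon_t-v_t/2.\tag{8}$$

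In particular, $(\ell_t)_+\le\varepsilon_t$, and $\ell_t>0$ on at most $k$ active rounds.

Consider the terms with $\lambda_t$. Cauchy–Schwarz gives $|\ell_t|\le w_tr_{t-1}$, so

$$r_t^2=r_{t-1}^2+\frac{2\lambda_t\ell_t^2}{w_t}\le\big(r_{t-1}+\lambda_t|\ell_t|\big)^2.$$

Hence $\sum\lambda_t|\ell_t|\ge r_T-r_0\ge r_T-1$. On the other hand, $r_t$ is nondecreasing, so (5) gives $\lambda_t(\ell_t)_+\le\lambda_tw_tr_T\le r_T/(6(k+1))$. Since $\ell+\ell_+=3\ell_+-|\ell|$,

$$\sum\lambda_t\big(\ell_t+(\ell_t)_+\big)\le\frac{3k\,r_T}{6(k+1)}-(r_T-1)\le1-\frac{r_T}2.$$

For the terms with $\mu_t$, use (8) and $\mu_t\le Q_T/(16B+1)$:

$$\sum\mu_t\Big(\ell_t+(\ell_t)_++\frac{v_t}4\Big)\le\sum\mu_t\Big(2\varepsilon_t-\frac{v_t}4\Big)\le\frac{Q_T}8-\frac{Q_T-1}4.$$

This also holds for $B=\infty$, where every $\mu_t$ is zero. Adding the two bounds finishes the proof. ∎

Lemma 5 gives $S_T\le16T$ on $C_u$. Let $\Gamma=\operatorname{vol}(\mathcal X)\int_0^{\bar\eta}\eta^{3d+2}d\eta$, so that $Z_0\le\Gamma$. Restricting the integral $Z_T$ to $(0,\bar\eta/T]\times C_u$ gives

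$$Z_T\ge\Gamma\,(2T)^{-d}\,T^{-(3d+3)}\,2^{-(d+1)}e^{-d}\ge Z_0\,T^{-10d}.$$

Together with (7), this shows that

$$\sum_{t\text{ active}}\Big(\frac{\lambda_ts_t}4+\frac{\mu_tv_tm_t}8\Big)\le10\,d\log T.\tag{9}$$

**Lemma 6 (No large set has a very negative score).** *If $E\subseteq\mathcal X$ has volume at least $(4T)^{-d}\operatorname{vol}(\mathcal X)$, then the average of $S_T$ over $E$ is at least $-280\log T$.*

*Proof.* Suppose the average is $-N<0$. Restrict $Z_T$ to $[\bar\eta/2,\bar\eta]\times E$ and apply Jensen's inequality on $E$:

$$\Gamma\ge Z_0\ge Z_T\ge\Gamma\,(4T)^{-d}\,2^{-(d+2)}\,e^{Nd/80}.$$

For $T\ge4$, this gives $N/80\le\log(4T)+3\log2\le3.5\log T$. ∎

### 5.3 Proof of the Violation Bounds

We first bound $Q_T$ and $\det A_T$. For $0\le i\le d$, let

$$E_i=u+\frac{(\mathcal X-u)+(b_i-u)}{4T}\subseteq C_u,$$

and let $y_i$ be the centroid of $E_i$. Average Lemma 5 over $E_i$. Lemma 6, the bound $U_T\le15T$ and the convexity of $r_T$ give

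$$\frac{r_T(y_i)}2+\frac{Q_T}8\le15T+\frac54+280\log T\le120T.$$

Thus $Q_T\le960T$ and $r_T(y_i)\le240T$.

Since $b_i-b_0=4T(y_i-y_0)$, the vectors $(1,y_0)$ and $(0,b_i-b_0)$, for $1\le i\le d$, have $A_T$-norm at most $1920T^2$. Their determinant equals $\det Y$. Hadamard's inequality therefore yields

$$\frac{\det A_T}{\det A_0}=(d+1)^{d+1}\det(Y^\top A_TY)\le\big((d+1)\,1920^2\,T^4\big)^{d+1}.\tag{10}$$

**Number of violating rounds.** Assume $d\le T$, since otherwise $M_T\le T<d$. On a violating round with $a_t=0$, the point $x_t$ minimizes $g_t$, so $g_t(u)>0$. There are at most $k$ such rounds. The other violating rounds are active and fall into two cases.

**Case I:** $\lambda_t=1/(100s_t)$. By (9), there are at most $4000\,d\log T$ such rounds.

**Case II:** $\lambda_t=1/(6(k+1)w_t)$. Here

$$\frac{\det A_t}{\det A_{t-1}}=1+2\lambda_tw_t=1+\frac1{3(k+1)}\ge e^{1/(4(k+1))}.$$

The determinant never decreases, so (10) allows only $O((k+1)d\log T)$ such rounds. This proves the bound on $M_T$.

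**CCV.** An inactive round has $(g_t(x_t))_+\le\delta+\varepsilon_t$. An active round has $g_t(x_t)\le v_t+\varepsilon_t$, because $g_t(x_t)\le g_t(u)+1$. Hence $\mathsf{CCV}_T\le1+B+\sum_{t\text{ active}}v_t$. We may assume $B<\infty$, and again there are two cases.

**Case I:** $\mu_t=\sqrt d/(150m_t)$. By (9), these rounds satisfy $\sum v_t\le12000\sqrt d\log T$.

**Case II:** $\mu_t=Q_{t-1}/(16B+1)$. Here

$$\log\frac{Q_t}{Q_{t-1}}=\log\Big(1+\frac{v_t}{16B+1}\Big)\ge\frac{v_t}{2(16B+1)}.$$

Since $Q_t$ never decreases, these rounds satisfy $\sum v_t\le2(16B+1)\log(960T)$. This proves the CCV bound.

### 5.4 Proof of the Regret Bound

The function $U_T$ is convex and takes values in $[-T,15T]$. Hence $U_T\le U_T(u)+8$ on $C_u$, and Lemma 5 gives $S_T\le U_T(u)+10$ there. Applying Lemma 6 with $E=C_u$ yields $U_T(u)\ge-290\log T$. By (4), this says

$$\sum_{t=1}^T\langle\nabla_t,x_t-u\rangle\le\Psi_T(u)+12\sum_{t=1}^T\sigma_t^2+290\log T.\tag{11}$$

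The left side bounds the regret against $u$, by convexity. For $\Psi_t=5\sqrt T\psi$, the first two terms on the right total at most $2.5\sqrt T+2.4\sqrt T$. Undoing the normalization completes the proof of Theorem 1. ∎

## 6 Lower Bounds

> **Theorem 2.** *Let $G=1$ and $D=3$. Let $T$ exceed an absolute constant, and let $d,k,B\le T^{1/8}$. For each item below there is a $d$-dimensional decision set on which any deterministic policy that guarantees regret at most $R=T^{3/4}$ against the stated benchmark can be forced to incur the stated violation, with that benchmark nonempty.*
>
> 1. *Against $\mathcal X^\star_{0,0}$: $M_T=\Omega(d\log T)$.*
> 2. *Against $\mathcal X^\star_{k,\infty}$: $M_T=\Omega\big((k+1)d\log T/\log(2d)\big)$.*
> 3. *Against $\mathcal X^\star_{T,B}$: $\mathsf{CCV}_T=\Omega(B\log T)$.*
> 4. *Against $\mathcal X^\star_{0,0}$, if $d\ge40\log\log T$: $\mathsf{CCV}_T=\Omega(\sqrt d\log T)$.*

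Every benchmark (1) contains $\mathcal X^\star_{0,0}$, so items 1 and 4 apply for all $k$ and $B$. Items 2–4 use geometrically growing phases, as in Sarkar and Sinha (2026a), with the stopping argument and phase accounting of Sarkar and Chakrabartty (2026).

Fix $\gamma>0$, $q\ge1$ and integers $n,J\ge1$. Take nonempty sets $\mathcal U_1,\dots,\mathcal U_{J+1}\subseteq\mathcal X$ and nonnegative costs $f^1,\dots,f^J$ such that $f^i\le(j-i)\gamma$ on $\mathcal U_j$ whenever $i\le j$. In phase $j$, the adversary repeats the cost $f^j$. A round is a *hit* if $f^j(x_t)\le\gamma/q$, and the phase ends with its $n$th hit. The constraint is zero except on hits, and all functions are zero after phase $J$.

**Lemma 7 (All phases finish).** *Suppose the constraints of each phase $j$ hold on $\mathcal U_{j+1},\dots,\mathcal U_{J+1}$, and leave some point of $\mathcal U_j$ in the benchmark before the $n$th hit. If $2(5q)^J(n+R/\gamma)\le T$, then all $J$ phases finish.*

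*Proof.* Let $T_j$ be the number of rounds spent in phase $j$. At any time before this phase ends, the adversary could fill the horizon with zero functions. So the regret accumulated against a surviving point of $\mathcal U_j$ is at most $R$. That point has paid at most $\gamma\sum_{i<j}(j-i)T_i$, while the learner pays more than $\gamma/q$ on every round that is not a hit. Therefore

$$T_j\le n+q\Big(\frac R\gamma+\sum_{i<j}(j-i)T_i\Big).$$

Since $q\sum_{l\ge1}l(5q)^{-l}\le5/16$, induction gives $T_j\le(5q)^j(n+R/\gamma)$. These bounds sum to less than $T$. ∎

*Proof of Theorem 2.* (1) Use zero costs on $[0,d^{-1/2}]^d$ and treat the coordinates in turn. If the feasible interval of the current coordinate has length $w$, issue a linear constraint that keeps only the end quarter farther from the learner's coordinate. The violation is at least $w/4$. This can be repeated $\lfloor\frac12\log T\rfloor$ times per coordinate with every violation above $\delta=3/T$.

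For the other items, take $J=\lfloor\log T/(5\log(5q))\rfloor$. In each case $J\ge1$, $J+1\le\log T$ and $2(n+R/\gamma)\le T^{4/5}$, so the numerical condition of Lemma 7 holds.

(2) Let $\mathcal X=\Delta\times[0,1]$, where $\Delta$ is the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_d$. Write points as $(y,h)$, and set

$$\gamma=\frac1{\log T},\qquad q=2d,\qquad n=d(k+1),\qquad \mathcal U_j=\{(\mathbf e_i,j\gamma):i\le d\},\qquad f^j=|h-j\gamma|.$$

On a hit, choose a coordinate with $y_i\ge1/d$ at the learner's action, and issue

$$g(y,h)=\tfrac12(\gamma y_i+j\gamma-h).$$

The learner violates this by at least $\gamma/(4d)>\delta$. The constraint holds on all later sets and fails at exactly one of the $d$ points of $\mathcal U_j$. Before the $n$th hit, some point of $\mathcal U_j$ has therefore failed at most $k$ constraints. Lemma 7 gives $M_T\ge d(k+1)J$.

(3) Keep the same sets, costs and $\gamma$, and take $q=2$ and $n=\lfloor B/\gamma\rfloor+1$. On a hit, issue $g=(j+1)\gamma-h$. This equals $\gamma$ on $\mathcal U_j$, is nonpositive on later sets, and is at least $\gamma/2$ at the learner's action. Since $(n-1)\gamma\le B$, Lemma 7 applies and gives $\mathsf{CCV}_T\ge JB/2$.

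(4) Let $n=\lfloor d/2\rfloor$. Let $\mathcal X$ consist of the points $(\xi,y)$ with $\xi$ in the unit ball of $\mathbb R^{d-n}$ and $y\in[-n^{-1/2},n^{-1/2}]^n$.

There are unit vectors $\xi_1,\dots,\xi_{J+1}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $(\log T)^2e^{-(d-n)/8}<1$. Set

$$\gamma=1,\qquad q=16,\qquad \mathcal U_j=\{\xi_j\}\times\{\pm n^{-1/2}\}^n,\qquad f^j=\tfrac12(1-\langle\xi_j,\xi\rangle).$$

On the $i$th hit of phase $j$, choose $\chi\in\{\pm1\}$ with $\chi y_i\ge0$ at the learner's action. Issue the $1$-Lipschitz constraint

$$g(\xi,y)=\frac15\Big(\chi y_i+\frac{4\langle\xi_j,\xi\rangle-3}{\sqrt n}\Big).$$

It holds on every other set $\mathcal U_{j'}$, and on the points of $\mathcal U_j$ with $y_i=-\chi/\sqrt n$. Each hit uses a new coordinate, so a point of $\mathcal U_j$ survives the phase. A hit has $\langle\xi_j,\xi\rangle\ge7/8$, so its violation is at least $1/(10\sqrt n)$. Lemma 7 gives $\mathsf{CCV}_T\ge J\sqrt n/10$. ∎

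## 7 Extension to Exp-Concave and Strongly Convex Cost Functions

Curvature in the costs can be placed in the regularizer. Both choices below meet the conditions listed after (4), so the violation bounds and inequality (11) still hold. We work in normalized units, where the curvature parameters $\alpha$ and $\beta$ become $\alpha GD$ and $\beta D/G$.

**$\alpha$-exp-concave costs:** Let $\kappa=\frac12\min\{\frac14,\alpha GD\}$. For differentiable costs, Hazan et al. (2007, Lemma 3) show that

$$f_t(x_t)-f_t(u)\le\langle\nabla_t,x_t-u\rangle-\frac\kappa2\langle\nabla_t,u-x_t\rangle^2.$$

Take $\Psi_t(u)=\psi(u)+\frac\kappa2\sum_{\tau\le t}\langle\nabla_\tau,u-x_\tau\rangle^2$. The quadratic terms cancel in (11), leaving regret at most $\frac12+12\sum_t\sigma_t^2+290\log T$. Since $\det H_t=(1+\kappa\sigma_t^2)\det H_{t-1}$ and $\kappa\sigma_t^2\le1$,

$$\sum_t\sigma_t^2\le\frac2\kappa\log\det H_T\le\frac{2d}\kappa\log(1+T).$$

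**$\beta$-strongly convex costs:** Let $\kappa=\min\{1,\beta D/G\}$ and $\Psi_t(u)=\psi(u)+\frac\kappa2\sum_{\tau\le t}\|u-x_\tau\|^2$. Strong convexity gives the same cancellation, and now $\sigma_t^2\le1/(\kappa t)$.

> **Theorem 3.** *With these regularizers, Algorithm 1 keeps the bounds of Theorem 1 on $M_T$ and $\mathsf{CCV}_T$. Its regret against $\mathcal X^\star_{k,B}$ is*
>
> 1. *$O((GD+\alpha^{-1})\,d\log T)$ for differentiable $\alpha$-exp-concave costs;*
> 2. *$O((GD+G^2/\beta)\log T)$ for $\beta$-strongly convex costs.*

The second bound also removes the factor $d$ from the corresponding regret bound of Sarkar and Sinha (2026b).

## 8 Conclusion

Logarithmic violation in COCO does not require every constraint to be correct. A policy can keep $O(\sqrt T)$ regret while paying $O(d\log T)$ violating rounds for each wrong constraint and $O(\log T)$ CCV for each unit of budget. When no constraint is wrong, its $O(d\log T)$ violating rounds match what is needed with no costs at all.

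Three questions remain. For large $k$, our bounds on $M_T$ differ by a factor $\log(2d)$. We have shown the term $\sqrt d\log T$ in the CCV to be necessary only for $d\gtrsim\log\log T$. Finally, Algorithm 1 uses exact integrals and a maximum-volume simplex, and we have not bounded its running time.
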